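\documentclass[12pt]{iopart}

\usepackage{iopams}

\newcommand{\Pf}{\mathop{\rm Pf}\nolimits}
\newcommand{\sgn}{\mathop{\rm sgn}\nolimits}
\newcommand{\erfc}{\mathop{\rm erfc}\nolimits}
\newcommand{\im}{\mathop{\rm Im}\nolimits}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\hf}{{\textstyle\frac12}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title[Real Ginibre Eigenvalues in Non-integer Dimension]{Real Ginibre Eigenvalues in Non-integer Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The $n$-point densities of the positive real eigenvalues of the real Ginibre ensemble have a canonical continuation to any real dimension $\nu>0$. We prove that the first $n$ of them are all nonnegative exactly when $\nu$ is an integer or $\nu>n-1$. For $\nu>n-1$ the $n$-point density lies between a positive determinant and the product of the 1-point densities. The crossed density of one positive eigenvalue and one complex pair in the right half plane obeys the same threshold with $n=3$. The proof gives a general criterion: for Pfaffian kernels derived from a distribution function, total positivity of order $n$ implies positivity of the first $n$ densities, and total positivity of all orders implies that a point process exists.
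\end{abstract}

\section{Introduction}

The eigenvalue correlations of an $N\times N$ matrix with independent real standard Gaussian entries took four decades to find. Ginibre \cite{Ginibre} introduced the ensemble in 1965. Its joint eigenvalue density is due to Lehmann and Sommers \cite{Lehmann} and to Edelman \cite{Edelman}. In 2007 Forrester and Nagao \cite{FN}, Sommers \cite{Sommers}, and Borodin and Sinclair \cite{BS} expressed the correlations for even $N$ as Pfaffians. Sommers stressed that the dimension enters through a single kernel, which we write as
\begin{equation}
\label{K}
\fl K_N(z,z')=\frac{z-z'}{2\sqrt{2\pi}}\,g_{N-1}(zz')\;,\qquad
g_\nu(u)=\frac{1}{\Gamma(\nu)}\int_0^\infty dt\;{\rm e}^{-t}(t+u)^{\nu-1}\;,
\end{equation}
and he suggested that odd $N$ could be reached by an analytic continuation which keeps the densities positive. The odd case was then solved, with formulae that are indeed analytic in $N$ \cite{SW,FM}; see \cite{BF} for a review. What happens between the integers does not seem to have been asked. For which real values of the dimension are the continued densities positive?

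In this paper we answer this for the real eigenvalues. The function $g_\nu$ has a cut along the negative axis, so we work on a half line. For $\nu>0$ and $x,y>0$ put
\begin{eqnarray}
\label{S}
\fl S(x,y)=\frac{{\rm e}^{-y^2/2}}{\sqrt{2\pi}}\left[{\rm e}^{-x^2/2}g_\nu(xy)+\frac{y^{\nu-1}}{\Gamma(\nu)}\int_0^x ds\;s^\nu{\rm e}^{-s^2/2}\right],\\
\label{DE}
\fl D(x,y)=\partial_xS(x,y)\;,\qquad E(x,y)=\int_x^y dt\;S(x,t)-\hf\sgn(y-x)\;,\\
\label{R}
\fl R_n(x_1,\ldots,x_n)=\Pf\left[\begin{array}{cc}E(x_i,x_j)&S(x_i,x_j)\\-S(x_j,x_i)&D(x_i,x_j)\end{array}\right]_{i,j=1,\ldots,n}.
\end{eqnarray}
The result that we take from the literature is that for $\nu=N$, even or odd, (\ref{R}) is the $n$-point density of real eigenvalues at distinct points $x_i>0$ \cite{FN,BS,SW,FM}.

\begin{theorem}
Let $\nu>0$ and $n\geqslant1$.

{\rm(a)} If $\nu>n-1$, then for all distinct $x_1,\ldots,x_n>0$
\begin{equation}
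\label{bounds}
0<\det\bigl(S(x_i,x_j)\bigr)\leqslant R_n(x_1,\ldots,x_n)\leqslant R_1(x_1)\cdots R_1(x_n)\;.
\end{equation}

{\rm(b)} If $\nu$ is not an integer, $x>0$ and $\xi_1<\ldots<\xi_n$, then for all sufficiently small $\delta>0$ the density $R_n(x+\delta\xi_1,\ldots,x+\delta\xi_n)$ has the sign of $\prod_{j=0}^{n-1}\Gamma((\nu-j)/2)$.

{\rm(c)} On any given open interval of the positive axis, $R_1,\ldots,R_n$ are all nonnegative if and only if
\begin{equation}
\label{Wallach}
\nu\in\{1,2,\ldots,n-1\}\cup(n-1,\infty)\;.
\end{equation}
\end{theorem}

Thus the continuation is positive up to order $\lceil\nu\rceil$, but it defines a point process only in integer dimension, even locally. With $0$ added, (\ref{Wallach}) is the Wallach set of the degrees of freedom for which a real $n\times n$ Wishart matrix exists \cite{Gindikin}.

We also treat the simplest densities off the real axis. For $x>0$, $\re z>0$ and $\im z>0$ we use principal branches in (\ref{S}) and define
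\begin{eqnarray}
\label{RC}
\fl R^C(z)=\erfc(\sqrt2\im z)\,\im D(\bar z,z)\;,\\
\label{RRC}
\fl R^{RC}(x,z)=R_1(x)R^C(z)-2\erfc(\sqrt2\im z)\,\im\bigl[S(x,\bar z)D(x,z)\bigr]\;.
\end{eqnarray}
For $\nu=N$ these are the density of complex eigenvalues and the crossed density of a real and a complex eigenvalue \cite{Sommers,BS,SW}. They follow the rule (\ref{Wallach}) if a conjugate pair counts as two points.

\begin{theorem}
Let $x>0$, $\re z>0$ and $\im z>0$. Then $R^C(z)$ is positive for $\nu>1$ and negative for $0<\nu<1$. The crossed density $R^{RC}(x,z)$ is positive for $\nu>2$, and for $1<\nu<2$ it is negative when $|z|=x$.
\end{theorem}

The difficulty in Theorem 1 is that no random matrix stands behind (\ref{R}). Pfaffians of this form also describe annihilating particles \cite{TZ,GPTZ,Sniady}, and there the upper bound in (\ref{bounds}) has a known counterpart \cite{MRTZ}. However, a particle system would make all orders positive, which (c) excludes. The known criterion based on positive quaternion kernels \cite{Kargin} does not cover kernels with a $\sgn$ term either. We show instead that $S$ is a fractional integral of order $\nu$ of a totally positive kernel. The threshold $n-1$ then comes from Karlin's theorem on truncated powers \cite{Karlin64}, a relative of the theorem of FitzGerald and Horn on Hadamard powers \cite{FH}. The main step, Theorem 3 below, is that minors of $S$ of order at most $n$ already control the $2n\times2n$ Pfaffian. A link between Pfaffian spin correlations and total positivity of all orders is known for planar Ising models \cite{Lis,GP}. We know of no earlier version for finite order.

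\section{Total positivity}

We first check that (\ref{S}) is the natural continuation. For $\nu>1$, a partial integration in each of its two integrals replaces $g_\nu$, $\Gamma(\nu)$, $s^\nu$ by $g_{\nu-1}$, $\Gamma(\nu-1)$, $s^{\nu-2}$, because the boundary terms cancel. This is the form usually quoted. From $g_\nu'(u)=g_{\nu-1}(u)=g_\nu(u)-u^{\nu-1}/\Gamma(\nu)$ we find, for all $\nu>0$,
\begin{equation}
\label{D}
D(x,y)=\frac{y-x}{\sqrt{2\pi}}\,{\rm e}^{-(x^2+y^2)/2}g_{\nu-1}(xy)=-D(y,x)\;,
\end{equation}
which is the kernel (\ref{K}) up to a factor. Moreover, for fixed $x,y>0$, (\ref{S}) reads $\Gamma(\nu)S=\int t^{\nu-1}d\mu(t)$ with a positive measure $\mu$ on $(0,\infty)$ that has an exponential tail and does not depend on $\nu$. By Carleman's criterion, applied in the variable $t^2$, the values at $\nu=2,4,6,\ldots$ determine $\mu$. So (\ref{S}) is the only interpolation of the even dimensions of this form.

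Now let $w(x)=x^\nu{\rm e}^{-x^2/2}/(\sqrt{2\pi}\,\Gamma(\nu))$ and
\[
\kappa(x,\tau)=w(x){\rm e}^{-x\tau}\quad(\tau>0)\;,\qquad\kappa(x,0)=\int_0^xds\;w(s)\;.
\]
Let $\lambda$ be Lebesgue measure on $(0,\infty)$ plus a unit mass at $0$. The substitution $t=x\tau$ turns (\ref{S}) into the fractional integral
\begin{equation}
\label{frac}
S(x,y)={\rm e}^{-y^2/2}\int d\lambda(\tau)\;\kappa(x,\tau)\,(y+\tau)_+^{\nu-1}\;,
\end{equation}
where $t_+^\alpha=0$ for $t\leqslant0$. We use (\ref{frac}) to define $S$ also for $y<0$, where it equals ${\rm e}^{-(x-y)^2/2}/\sqrt{2\pi}$. This extension is only auxiliary. Put $F(x,y)=\int_{-\infty}^y dt\,S(x,t)$. Then
\begin{equation}
\label{dual}
F(x,y)+F(y,x)=1
\end{equation}
for $x,y>0$. Indeed, the left side is symmetric, and its mixed derivative vanishes by (\ref{D}). As $x\to0$ its two terms tend to $\Phi(y)$ and $\Phi(-y)$, where $\Phi$ is the standard normal distribution function.

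Consider now any $C^2$ function $F$ on $I\times I$, with $I$ an open interval, that satisfies (\ref{dual}). We set $S=\partial_yF$ and define $D$, $E$, $R_n$ by (\ref{DE}) and (\ref{R}). Equation (\ref{dual}) gives
\begin{equation}
\label{rules}
\fl F(x,x)=\hf\;,\qquad\partial_xF(x,y)=-S(y,x)\;,\qquad E(x,y)=-F(y,x)\quad\mbox{for }x<y\;,
\end{equation}
and $D$ and $E$ are skew-symmetric. We call $F$ {\em $n$-positive} on $I$ if
\begin{equation}
\label{npos}
\fl\det\bigl[S(x_i,y_1),\ldots,S(x_i,y_k)\bigr]>0\;,\qquad
\det\bigl[F(x_i,y_1),S(x_i,y_2),\ldots,S(x_i,y_k)\bigr]>0
\end{equation}
for all $k\leqslant n$ and all $x_1<\ldots<x_k$ and $y_1<\ldots<y_k$ in $I$.

\begin{lemma}
For $\nu>n-1$ the Ginibre kernel $F$ is $n$-positive on $(0,\infty)$.
\end{lemma}

We treat the two factors of (\ref{frac}) in turn. Let $\tau_1>\ldots>\tau_k\geqslant0$. We claim that the Wronskian satisfies
\begin{equation}
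\label{Wr}
{\rm Wr}\bigl(\kappa(\cdot,\tau_1),\ldots,\kappa(\cdot,\tau_k)\bigr)>0\quad\mbox{on }(0,\infty)\;.
\end{equation}
We may divide all the functions by $w$. For $\tau_k>0$ we get a positive multiple of $\prod_{i<j}(\tau_i-\tau_j)$. For $\tau_k=0$ we get the Wronskian of the first $k-1$ exponentials times $\prod_{j<k}(\partial_x+\tau_j)h$, where $h=\kappa(\cdot,0)/w$. The equation $(wh)'=w$ gives
\[
h(x)=\sum_{j\geqslant0}\frac{x^{2j+1}}{(\nu+1)(\nu+3)\cdots(\nu+2j+1)}\;,
\]
so all derivatives of $h$ are positive and (\ref{Wr}) follows. Functions whose initial Wronskians are all positive form a Chebyshev system \cite{Karlin68}. Hence $\det(\kappa(x_i,\tau_j))>0$ for $0<x_1<\ldots<x_k$.

For the second factor we need Karlin's result \cite{Karlin64}: for increasing $u_i$ and $y_j$,
\begin{equation}
\label{Karlin}
\det\bigl((y_j-u_i)_+^\alpha\bigr)_{i,j=1,\ldots,k}\geqslant0\qquad\mbox{if }\alpha>k-2\;,
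\end{equation}
with strict inequality if $u_k<y_1$. We recall the short proof. The case $k=1$ is clear. If $k\geqslant2$ and $y_1\leqslant u_1$, the first column vanishes. Otherwise divide column $j$ by $(y_j-u_1)^\alpha$. The entries become $\phi_i(y_j)$, with $\phi_1=1$ and with absolutely continuous $\phi_i$ satisfying
\[
\phi_i'(y)=\alpha(u_i-u_1)(y-u_1)^{-\alpha-1}(y-u_i)_+^{\alpha-1}\;.
\]
Taking differences of neighbouring columns leaves the integral of $\det(\phi_i'(t_j))_{i,j\geqslant2}$ over $y_{j-1}<t_j<y_j$. This reduces $(k,\alpha)$ to $(k-1,\alpha-1)$ and proves (\ref{Karlin}).

Apply the Cauchy--Binet formula to (\ref{frac}), with $u_i=-\tau_i$ and $\alpha=\nu-1$. For $k\leqslant n$ it shows that $\det(S(x_i,y_j))$ is nonnegative for all increasing real $y_j$, and positive if $y_1>0$. This is the first condition in (\ref{npos}). The second follows by integrating over $y_1$, and Lemma 1 is proved.

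\section{2-point densities}

For two real points $x<y$, equations (\ref{R}) and (\ref{rules}) give
\begin{equation}
\label{R2}
R_2(x,y)=S(x,x)S(y,y)-S(x,y)S(y,x)+F(y,x)D(x,y)\;.
\end{equation}
For $\nu>1$ the determinant is positive by Lemma 1, and so is the last term by (\ref{D}). This is the pattern that we extend in the next section.

We turn to Theorem 2. By (\ref{D}), $R^C$ has the sign of $g_{\nu-1}(|z|^2)$, which is that of $1/\Gamma(\nu-1)$. For the crossed density we compare the pair $z,\bar z$ with two real points merging at $r=|z|$. We shall use Theorem 1(a) for $n=3$, whose proof does not depend on this section.

Fix $x$ and put $\alpha=\nu-1>0$. For $\tau>\tau'\geqslant0$ let $\Omega(\tau,\tau')>0$ be the Wronskian (\ref{Wr}) of $\kappa(\cdot,\tau)$ and $\kappa(\cdot,\tau')$ at $x$, and write $d\Omega=\Omega\,d\lambda(\tau)\,d\lambda(\tau')$ on this region. Inserting (\ref{D}) and (\ref{frac}) into (\ref{RRC}), we obtain
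\begin{eqnarray}
\nonumber
R^{RC}(x,z)=2\erfc(\sqrt2\im z)\;|{\rm e}^{-z^2}|\;(\im z)\;T(z)\;,\\
\label{T}
T(z)=\frac{S(x,x)\,g_{\nu-1}(r^2)}{\sqrt{2\pi}}-\int d\Omega\;(\tau-\tau')\frac{\im\zeta^\alpha}{\im\zeta}\;.
\end{eqnarray}
Here $\zeta=(\tau+\bar z)(\tau'+z)$, so that $\im\zeta=(\tau-\tau')\im z$. Its argument $\varphi$ lies in $(0,\pi/2)$, and $|\zeta|<\zeta_0:=(\tau+r)(\tau'+r)$. Let $T_0(r)$ be (\ref{T}) with $\im\zeta^\alpha/\im\zeta$ replaced by $\alpha\zeta_0^{\alpha-1}$. On $(0,\pi/2)$ we have $\sin\alpha\varphi\leqslant\alpha\sin\varphi$ for $\alpha>1$, and the reverse for $\alpha<1$. Therefore
\begin{equation}
\label{compare}
\fl T(z)>T_0(r)\quad\mbox{for }\nu>2\;,\qquad T(z)<T_0(r)\quad\mbox{for }1<\nu<2\;.
\end{equation}

To identify $T_0$, consider
\[
\Pi(r,r')=S(x,x)D(r,r')-S(x,r)D(x,r')+S(x,r')D(x,r)\;.
\]
The same substitutions give $\Pi(r,r+\delta)=\delta\,{\rm e}^{-r^2}T_0(r)+O(\delta^2)$. Since $\Pi(x,r')=0$, we have $T_0(x)=0$. With (\ref{compare}) this proves the claim for $1<\nu<2$.

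For $r\neq x$ and small $\delta>0$, take the Schur complement of the block of $x$ in $R_3(x,r,r+\delta)$. What remains is $S(x,x)$ times an expression of the form (\ref{R2}). In it, the determinant of the new, smooth kernel $S$ is $O(\delta^2)$, the new $F$ is $\frac12+O(\delta)$, and the new $D$ is $\Pi/S(x,x)$. Thus
\[
R_3(x,r,r+\delta)=\hf\,\delta\,{\rm e}^{-r^2}T_0(r)+O(\delta^2)\;.
\]
For $\nu>2$ the left side is positive. Hence $T_0\geqslant0$, and (\ref{compare}) completes the proof of Theorem 2.

\section{$n$-point densities}

In this section $F$ is any $C^2$ kernel satisfying (\ref{dual}). Following Tribe and Zaboronski \cite{TZ}, we work with the parities of the numbers of points in intervals. Let $I_j=(a_j,b_j)$, $j=1,\ldots,k$, have endpoints $a_1<b_1\leqslant a_2<\ldots<b_k$ in $I$. Call these endpoints $t_1,\ldots,t_{2k}$ and put
\[
Y(I_1\cup\ldots\cup I_k)=\Pf\bigl(2F(t_q,t_p)\bigr)_{p<q}\;,\qquad Y(\emptyset)=1\;.
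\]
Two coinciding endpoints drop out of this Pfaffian because $2F(t,t)=1$. So touching intervals may be merged. For signs $\epsilon_j=\pm1$ define
\begin{equation}
\label{P}
\fl P_F(\epsilon_1,\ldots,\epsilon_k)=2^{-k}\sum_{J\subset\{1,\ldots,k\}}Y\Bigl(\bigcup_{j\in J}I_j\Bigr)\prod_{j\in J}\epsilon_j=\epsilon_1\cdots\epsilon_k\Pf M\;.
\end{equation}
Here $M_{pq}=F(t_q,t_p)$ for $p<q$, except that $\epsilon_j/2$ is added to $M_{2j-1,2j}$. The numbers (\ref{P}) sum to one. We interpret $\epsilon_j=-1$ as an odd number of points in $I_j$.

If all $\epsilon_j=-1$, subtract in $-M$ the row and column of each $a_j$ from those of $b_j$. By (\ref{rules}),
\begin{equation}
\label{odd}
P_F(-1,\ldots,-1)=\Pf\left[\begin{array}{cc}E(a_i,a_j)&\int_{I_j}S(a_i,\cdot)\\-\int_{I_i}S(a_j,\cdot)&\int_{I_i}\int_{I_j}D\end{array}\right].
\end{equation}
As the intervals shrink, this is $(R_k(a_1,\ldots,a_k)+o(1))\prod|I_j|$, uniformly on compact subsets of $I$.

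The interpretation is correct in the Ginibre ensemble. For $\nu=N$, the functions $S(x,y)$ and $D(x,y)$ of $y>0$ are ${\rm e}^{-y^2/2}$ times polynomials of degree less than $N$. For $k>N$ the $k$ even-numbered rows of (\ref{R}) or (\ref{odd}) are therefore dependent, and both Pfaffians vanish. Now cut a finite union of intervals $U$ into small cells. Inverting (\ref{P}) writes $Y(U)$ as the sum, over all sets $J$ of cells, of $(-2)^{|J|}$ times (\ref{odd}). In the limit this is $\sum_{k\leqslant N}\frac{(-2)^k}{k!}\int_{U^k}R_k$, the mean of $(-1)^{\#U}$, where $\#U$ counts the eigenvalues in $U$. Thus for $\nu=N$, (\ref{P}) is the joint law of the parities.

\begin{theorem}
Let $F$ be a $C^2$ kernel on $I\times I$ which satisfies (\ref{dual}) and is $n$-positive. Then (\ref{P}) is a probability distribution for any $k\leqslant n$ intervals, and (\ref{bounds}) holds at distinct points of $I$. If $F$ is $n$-positive for every $n$, there is a point process on $I$ whose $n$-point densities are the $R_n$.
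\end{theorem}

Together with Lemma 1 this gives Theorem 1(a). It also shows that in any dimension $\nu>n-1$ the parities in $n$ intervals of the positive axis have a genuine joint law.

The proof conditions on the leftmost interval, at the cost of one order of positivity. We need an inequality of Gantmacher and Krein \cite{GK}, in a form that makes no assumption on the full determinant.

\begin{lemma}
Let $B=(b_{ij})$ be an $m\times m$ matrix whose minors of order less than $m$ are nonnegative. For $1\leqslant l<m$ let $B^{[l]}$ be $B$ with the first $l$ entries of its first column replaced by zeros. Then $(-1)^l\det B^{[l]}\geqslant0$.
\end{lemma}

If $B$ has rank less than $m-1$, this determinant vanishes. Otherwise we may assume that the minors of order less than $m$ are positive: replace $B$ by $QBQ$ with the strictly totally positive matrix $Q=(q^{(i-j)^2})$, and let $q\downarrow0$ at the end. Next increase $b_{11}$ until $\det B>0$. This decreases no minor and does not change $B^{[l]}$.

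Put $r_0=0$ and $r_i=(b_{i2},\ldots,b_{im})/b_{i1}$. Let $C$ be the $m\times(m-1)$ matrix with rows $r_i-r_{i-1}$, and consider its minors in the first $j$ columns. The one in rows $1,\ldots,j$ is a positive multiple of the minor of $B$ in rows $1,\ldots,j$ and columns $2,\ldots,j+1$. The one in rows $i+1,\ldots,i+j$, $i\geqslant1$, is a positive multiple of the minor of $B$ in rows $i,\ldots,i+j$ and columns $1,\ldots,j+1$. Fekete's lemma \cite{Pinkus} says that if all minors in consecutive rows and initial columns are positive, then so are all maximal minors. Finally, $(-1)^l\det B^{[l]}$ is $\prod_ib_{i1}$ times the maximal minor of $C$ that omits row $l+1$. This proves Lemma 2.

Now write $(a,b)=I_1$, $\epsilon=\epsilon_1$ and $\beta=F(b,a)+\epsilon/2$. If $F$ is 1-positive, then $F(b,a)>0$ and
\[
\sigma:=\hf-F(b,a)=\int_a^bdy\;S(a,y)>0\;.
\]
So $\epsilon\beta=|\beta|>0$, and $\beta=-\sigma$ for $\epsilon=-1$. The Schur complement of the first $2\times2$ block of $M$ gives
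\begin{eqnarray}
\label{cond}
P_F(\epsilon,\epsilon_2,\ldots,\epsilon_k)=|\beta|\,P_{F^\epsilon}(\epsilon_2,\ldots,\epsilon_k)\;,\\
\label{Feps}
F^\epsilon(x,y)=F(x,y)+\bigl[F(x,a)F(y,b)-F(y,a)F(x,b)\bigr]/\beta\;.
\end{eqnarray}
The new kernel again satisfies (\ref{dual}). By (\ref{rules}),
\begin{eqnarray}
\label{Seps}
S^\epsilon(x,y)=S(x,y)+\bigl[F(x,b)S(a,y)-F(x,a)S(b,y)\bigr]/\beta\;,\\
\label{Fb}
F^\epsilon(x,b)=\bigl[F(x,b)+\epsilon F(x,a)\bigr]/(2|\beta|)\;.
\end{eqnarray}

\begin{lemma}
If $F$ is $n$-positive on $I$, $n\geqslant2$, then $F^+$ and $F^-$ are $(n-1)$-positive on $I\cap(b,\infty)$.
\end{lemma}

Fix $k\leqslant n-1$ and increasing points $x_1,\ldots,x_k$ and $y_1,\ldots,y_k$ to the right of $b$. Introduce the functions
\[
F_a=F(\cdot,a)\;,\quad F_b=F(\cdot,b)\;,\quad G=F_b-F_a\;,\quad H=F_b+\epsilon F_a\;.
\]
Inside a matrix they stand for the columns of their values at the $x_i$. Let $S_a$, $S_b$ be the rows $(S(a,y_j))$, $(S(b,y_j))$, and let ${\bf S}$, ${\bf S}^\epsilon$ be the matrices $(S(x_i,y_j))$, $(S^\epsilon(x_i,y_j))$. We have $G=\int_a^bdy\,S(\cdot,y)$ and $G(a)=G(b)=\sigma$. Hence, by (\ref{npos}), all minors of order at most $k+1$ of
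\begin{equation}
\label{B}
B=\left(\begin{array}{ccc}1/2&\sigma&S_a\\F(b,a)&\sigma&S_b\\F_a&G&{\bf S}\end{array}\right)
\end{equation}
are positive. Equation (\ref{Seps}) is a Schur complement, so
\begin{equation}
\label{border}
\beta^2\det{\bf S}^\epsilon=\left|\begin{array}{ccc}0&-\beta&S_a\\\beta&0&S_b\\F_a&F_b&{\bf S}\end{array}\right|.
\end{equation}

For $\epsilon=-1$, subtract the first column from the second and split off the entry in position $(2,1)$. With Lemma 2 we obtain
\begin{equation}
\label{minus}
\sigma^2\det{\bf S}^-=\sigma\left|\begin{array}{cc}\sigma&S_a\\G&{\bf S}\end{array}\right|+\det B^{[2]}\geqslant\sigma\left|\begin{array}{cc}\sigma&S_a\\G&{\bf S}\end{array}\right|>0\;.
\end{equation}

For $\epsilon=+1$, split off the entry in position $(1,2)$. In the remainder write the second row as $(F(b,a),\frac12,S_b)+\frac12(1,-1,0)$. This gives
\begin{equation}
\label{plus}
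\beta^2\det{\bf S}^+=\beta\left|\begin{array}{cc}\beta&S_b\\F_a&{\bf S}\end{array}\right|+\det\,(B^T)^{[2]}-\frac12\left|\begin{array}{cc}0&S_a\\H&{\bf S}\end{array}\right|.
\end{equation}
The first determinant is a minor of $B$ with its corner $F(b,a)$ increased to $\beta$, so it is positive. The second is nonnegative by Lemma 2. The third is nonpositive by Lemma 2 with $l=1$, because $H=2F_a+G$. Thus the first condition in (\ref{npos}) holds for both signs.

For the second condition we use $F^\epsilon(x,y_1)=F^\epsilon(x,b)+\int_b^{y_1}dy\,S^\epsilon(x,y)$. The integral contributes a positive amount, by what we have just shown. From now on omit $y_1$ from $S_a$, $S_b$, ${\bf S}$ and ${\bf S}^\epsilon$. By (\ref{Fb}) it remains to prove $\det[H,{\bf S}^\epsilon]\geqslant0$. Up to multiples of the column $H$, we have ${\bf S}^\epsilon={\bf S}-F_a(S_a+\epsilon S_b)/|\beta|$. For $c=a,b$ let $\Theta(c)>0$ be the minor of (\ref{B}) with rows $c,x_1,\ldots,x_k$ and without the column of $y_1$. Since $F_a(a)+\epsilon F_a(b)=|\beta|$ and $H(a)+\epsilon H(b)=1+\epsilon$, we get
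\begin{equation}
\label{edge}
\fl|\beta|\det[H,{\bf S}^\epsilon]=\left|\begin{array}{ccc}|\beta|&0&S_a+\epsilon S_b\\F_a&H&{\bf S}\end{array}\right|=\Theta(a)+\epsilon\Theta(b)+(1+\epsilon)\det[F_a,{\bf S}]\;.
\end{equation}
For $\epsilon=+1$ every term is positive. For $\epsilon=-1$, let $\widetilde B$ be (\ref{B}) without the column of $y_1$ and with the first column written twice. Expanding along the first column gives
\[
0=\det\widetilde B=\hf\Theta(b)-F(b,a)\Theta(a)+\det\widetilde B^{[2]}\;.
\]
Lemma 2 yields $\Theta(b)\leqslant2F(b,a)\Theta(a)<\Theta(a)$. So (\ref{edge}) is positive again, and Lemma 3 is proved.

We can now prove Theorem 3. For intervals that do not touch, (\ref{cond}) and Lemma 3 give $P_F>0$ by induction on $k$. Nonnegativity for touching intervals follows by continuity. For intervals that do not touch, the same induction gives
\begin{equation}
\label{finite}
\det\Bigl(\int_{I_j}S(a_i,\cdot)\Bigr)\leqslant P_F(-1,\ldots,-1)\leqslant\prod_j\bigl(\hf-F(b_j,a_j)\bigr)\;.
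\end{equation}
Indeed, for one interval all three terms equal $\sigma$. The step for the lower bound is (\ref{minus}), taken in the rows $a_2,a_3,\ldots$ and integrated over $I_2\times I_3\times\ldots\,$. The step for the upper bound follows from (\ref{Feps}) and 2-positivity, since for $j\geqslant2$
\[
F^-(b_j,a_j)-F(b_j,a_j)=\bigl[F_a(a_j)G(b_j)-F_a(b_j)G(a_j)\bigr]/\sigma>0\;.
\]
Dividing (\ref{finite}) by $\prod|I_j|$ and shrinking the intervals gives (\ref{bounds}).

Suppose finally that $F$ is $n$-positive for all $n$. Take a locally finite partition of $I$ into relatively compact cells, and halve the cells repeatedly. The laws (\ref{P}) are consistent under merging and omitting cells, because the numbers $Y$ are. So Kolmogorov's theorem assigns random parities to all cells at once. Inside an initial cell the number of odd cells cannot decrease under halving, and by (\ref{odd}) all its factorial moments stay bounded. Almost surely this number is eventually constant, and from then on the odd cells shrink to points. The factorial moment measures converge by uniform integrability, and by (\ref{odd}) their limits have the densities $R_n$. This completes the proof of Theorem 3.

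For example, let $\rho$ be a smooth even probability density such that $\rho(y-x)$ is strictly totally positive. Then $F(x,y)=\int_{-\infty}^{y-x}\rho$ defines a stationary point process. The Gaussian density gives the bulk limit of the real Ginibre eigenvalues. The density $\rho\propto1/\cosh$ gives, after a change of variable, the real zeros of the Gaussian power series \cite{MS}.

\section{Small distances}

We return to the Ginibre kernel and prove Theorem 1(b) and (c). The function $A=F-\frac12$ is skew-symmetric and real analytic for positive arguments. Fix $x>0$, and let $a_{ij}=\partial_1^i\partial_2^jA(x,x)$ for $i,j\geqslant0$. Put $p_0=1$ and
\[
p_n=\Pf(a_{ij})_{1\leqslant i,j\leqslant n}\quad(n\mbox{ even})\;,\qquad p_n=\Pf(a_{ij})_{0\leqslant i,j\leqslant n}\quad(n\mbox{ odd})\;.
\]
We claim that for $x_i=x+\delta\xi_i$, as $\delta\downarrow0$,
\begin{equation}
\label{cluster}
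R_n(x_1,\ldots,x_n)=\frac{\prod_{i<j}(x_j-x_i)}{2^{\lfloor n/2\rfloor}\prod_{j<n}j!}\;\bigl(p_n+o(1)\bigr)\;.
\end{equation}

Apart from the $\sgn$ terms, the matrix in (\ref{R}) is obtained by applying to both arguments of $A$ the functionals $v_1,d_1,\ldots,v_n,d_n$, where $v_if=f(x_i)$ and $d_if=f'(x_i)$. The formula for the Pfaffian of a sum \cite{Stembridge} gives
\[
R_n=\sum_{J\subset\{1,\ldots,n\},\ |J|\ {\rm even}}2^{-|J|/2}\Pf A_J\;,
\]
where $A_J$ is this smooth matrix with the $v_j$, $j\in J$, removed. Expand the functionals in Taylor series at $x$ and use the minor summation formula. The term containing $\Pf(a_{ij})_{i,j\in L}$, where $|L|=2n-|J|$, carries $\delta$ to the power $\sum_{l\in L}l-n$. If $|L|\geqslant n+2$, this power exceeds $n(n-1)/2$.

For even $n$ there remains only $J=\{1,\ldots,n\}$. Then $0\notin L$, since only derivatives are left, and $L=\{1,\ldots,n\}$ gives (\ref{cluster}). For odd $n$ there remain the $n$ sets $J$ which leave a single $v_i$. With $L=\{0,\ldots,n\}$, each contributes $(-1)^{i-1}$ times the leading term of (\ref{cluster}). These signs sum to one, which proves the claim.

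To find the sign of $p_n$ we use Cayley's identity for a bordered skew-symmetric determinant \cite{Knuth}:
\begin{equation}
\label{Cayley}
p_{n-1}p_n=\det(a_{i,j+1})_{0\leqslant i,j<n}=\det\bigl(\partial_1^i\partial_2^jS(x,x)\bigr)_{0\leqslant i,j<n}\;.
\end{equation}
By (\ref{frac}) and Cauchy--Binet, the right side is an integral over $\tau_1>\ldots>\tau_n\geqslant0$. The integrand is ${\rm e}^{-nx^2/2}$ times the positive Wronskian (\ref{Wr}) times
\[
\fl{\rm Wr}\bigl((x+\tau_j)^{\nu-1}\bigr)=\prod_{j=1}^{n-1}(\nu-j)^{n-j}\;\prod_{j=1}^n(x+\tau_j)^{\nu-1}\;\prod_{i<j}\Bigl(\frac1{x+\tau_j}-\frac1{x+\tau_i}\Bigr)\;.
\]
The last two products are positive. So for non-integer $\nu$ no $p_n$ vanishes, and $p_{n-1}p_n$ has the sign of the first product. Comparing $n$ with $n-1$, we obtain for $n\geqslant2$
\[
\fl\sgn\frac{p_n}{p_{n-2}}=\sgn\prod_{j=1}^{n-1}(\nu-j)=\sgn\Gamma(\nu-n+1)=\sgn\Bigl[\Gamma\Bigl(\frac{\nu-n+1}2\Bigr)\Gamma\Bigl(\frac{\nu-n+2}2\Bigr)\Bigr]\;.
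\]
Since $p_0$ and $p_1=S(x,x)$ are positive, this proves (b).

For (c), the case $\nu>n-1$ is covered by (a). If $\nu=N$ is an integer, then $R_k>0$ for $k\leqslant N$ by (a), and we saw in section 4 that $R_k=0$ for $k>N$. If $\nu<n-1$ is not an integer, take $k=\lceil\nu\rceil+1\leqslant n$. Exactly one factor of $\prod_{j<k}\Gamma((\nu-j)/2)$ is negative, namely the last. By (b), $R_k$ takes negative values in every interval. This completes the proof of Theorem 1.

\section{Conclusion}

On the positive axis, the dimension of the real Ginibre ensemble acts as an order of fractional integration. This decides how far continuation in the dimension preserves positivity. For non-integer $\nu>0$, the densities and parity laws up to order $\lceil\nu\rceil$ are nonnegative, and the next density is negative at small distances. The bounds (\ref{bounds}) hold in particular for the positive eigenvalues of actual $N\times N$ matrices, for all $n\leqslant N$.

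Off the real axis we have treated only one conjugate pair together with at most one real point. We expect the threshold $\nu>n-1$ to hold for all configurations in the right half plane, with pairs counted twice. We have not proved this, even for two pairs. It is also open whether the sign found in Theorem 1(b) persists at all distances when $\nu<n-1$.

\end{document}
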